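# A short proof of the superlinear convergence of a projection method for constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Wang introduced a Newton-type projection method for continuous monotone equations with convex constraints. They proved that it converges superlinearly if a solution exists, the positive semi-definite Jacobian approximations are bounded, and a local error bound and a quadratic bound on the linearization error hold. We give a short, self-contained proof of this theorem, based on one elementary projection lemma and one identity evaluated at two points. The linearization bound is needed only for expansions about the current iterate. Both the distances to the solution set and the iterates converge with Q-order at least 3/2, and an example shows that this exponent cannot be raised.

**Keywords** Projection method · Monotone equations · Error bound · Superlinear convergence

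**Mathematics Subject Classification** 90C30 · 65H10

## 1 Introduction

Given a continuous monotone mapping $F:R^n\to R^n$ and a nonempty closed convex set $C\subseteq R^n$, we are concerned with the constrained system

$$F(x)=0,\qquad x\in C, \tag{1.1}$$

whose solution set is denoted by $S$.

For $C=R^n$, Solodov and Svaiter [3] combined a regularized Newton step with a projection onto a separating hyperplane. Zhou and Toh [9] proved superlinear convergence of such a method with a local error bound in place of nonsingularity, as Yamashita and Fukushima [8] had done for the Levenberg–Marquardt method. Wang, Wang and Xu [7] treated convex constraints by adding a projection onto $C$. Recently, Lee and Wright [2] analyzed regularized Newton methods for generalized equations under Hölderian error bounds, but their iteration has no hyperplane step.

Wang and Wang [6] proposed to project onto the intersection of $C$ with the hyperplane. Their main result [6, Theorem 4.1] is that, under Assumptions (A1)–(A4) of that paper, the distance from the iterates to $S$ tends to zero Q-superlinearly. Their proof, the only one we know for this algorithm, first identifies the projection with an optimal stepsize rule by means of a quoted proposition, and then passes through six lemmas. The last part of the underlying global convergence proof is taken from [7].

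In this paper we prove the same theorem, for the same algorithm and parameters, using only the basic properties of projections. Two observations shorten the argument. First, an affine function on a segment shows that the constraint never increases the distance to a solution, so no stepsize analysis is needed. Second, a single error vector controls the line search, the residual at the Newton point, and the displacement caused by the hyperplane projection. The error bound can then be applied at the Newton point. This removes the matrix estimates, the two-sided comparison of step and residual, the trigonometric estimate, and the expansion of $F$ at the projected point that are used in [6].

Several ingredients have earlier sources. Intersecting the hyperplane with a segment from the iterate to a feasible point is a device of Solodov and Svaiter [5]. Reading the Newton point as a proximal point with a relative error, and comparing the projected point with it, comes from their papers [3,4]. The bound on the Newton step is of a standard kind; see [6, Lemma 4.2], [9] and, for a derivation close to ours, [2, Lemma 2.1]. Our contribution is the short route from these ideas to the theorem.

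Section 2 contains the projection lemma. Section 3 recalls the algorithm and proves its global convergence. The rate is obtained in Sect. 4, and Sect. 5 shows that its order is exact for a simple equation.

## 2 Preliminaries

Monotonicity of $F$ means that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in R^n$. A matrix $G$, symmetric or not, is called positive semi-definite if $\langle Gv,v\rangle\ge0$ for all $v$. In that case the Cauchy–Schwarz inequality gives

$$\|(G+\mu I)v\|\ge\mu\|v\|\qquad\forall\,v\in R^n,\ \mu>0. \tag{2.1}$$

The projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is nonexpansive and satisfies

$$\langle x-P_\Omega[x],\,v-P_\Omega[x]\rangle\le0\qquad\forall\,x\in R^n,\ v\in\Omega. \tag{2.2}$$

**Lemma 2.1** *Let $H=\{z\mid\langle a,z-y\rangle=0\}$, and let $x,s\in C$ satisfy $\langle a,x-y\rangle>0\ge\langle a,s-y\rangle$. Then $C\cap H\neq\emptyset$, and the points $p=P_H[x]$ and $x^+=P_{C\cap H}[p]$ satisfy*

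$$\|x^+-s\|^2\le\|p-s\|^2\le\|x-s\|^2-\|x-p\|^2 .$$

*Proof* The segment $[x,s]\subseteq C$ meets $H$ at a point $v\ne x$. Consider the affine function $\ell(z)=\langle p-x^+,z-x^+\rangle$. Since $x-p$ is normal to $H$, we have $\ell(x)=\|p-x^+\|^2\ge0$, whereas $\ell(v)\le0$ by (2.2). Hence $\ell(s)\le0$, and expanding $\|(p-x^+)-(s-x^+)\|^2$ gives the first inequality. The second follows in the same way from $\langle x-p,s-p\rangle\le0$, which holds because $x-p$ is a positive multiple of $a$. □

## 3 Algorithm and convergence analysis

The following is Algorithm 3.1 of [6], written in terms of $u^k=x^k-\bar x^k$, where $\bar x^k$ is the inexact Newton point.

**Algorithm 3.1**

*Step 0.* Fix $x^0\in C$, $\gamma_1,\gamma_2>0$, $\lambda,\beta\in(0,1)$ and $\kappa_0\in[0,1)$. Put $k=0$.

*Step 1.* Stop if $F(x^k)=0$. Otherwise put $\mu_k=\gamma_1\|F(x^k)\|^{1/2}$ and $\sigma_k=\min\{\kappa_0,\gamma_2\|F(x^k)\|^{1/2}\}$. Select a positive semi-definite matrix $G_k$ and find $u^k$ with

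$$F(x^k)=(G_k+\mu_kI)u^k+r^k,\qquad\|r^k\|\le\sigma_k\mu_k\|u^k\|. \tag{3.1}$$

Put $\bar x^k=x^k-u^k$ and $q_k=(1-\sigma_k)\mu_k\|u^k\|^2$.

*Step 2.* Put $y^k=x^k-t_ku^k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\langle F(x^k-tu^k),u^k\rangle\ge\lambda q_k. \tag{3.2}$$

*Step 3.* With $H_k=\{z\mid\langle F(y^k),z-y^k\rangle=0\}$, compute

$$p^k=P_{H_k}[x^k]=x^k-\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|^2}F(y^k),\qquad x^{k+1}=P_{C\cap H_k}[p^k].$$

Increase $k$ by one and return to Step 1.

We use the same global hypotheses as [6].

**Assumption:**

(A1) $S\neq\emptyset$;

(A2) $F$ is monotone;

(A3) $\sup_k\|G_k\|<\infty$.

Under (A1) and (A2) every step is well defined. Indeed, (3.1) is solvable with $r^k=0$ by (2.1). Any solution has $u^k\ne0$, because $F(x^k)\neq0$, and it satisfies

$$\langle F(x^k),u^k\rangle\ge q_k>0. \tag{3.3}$$

By continuity, (3.2) therefore holds for all small $t>0$. For every $s\in S$, (3.2) and monotonicity give

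$$\langle F(y^k),x^k-y^k\rangle\ge\lambda t_kq_k>0\ge\langle F(y^k),s-y^k\rangle .$$

Thus $F(y^k)\ne0$, and Lemma 2.1 shows that $x^{k+1}$ exists and that

$$\|x^{k+1}-s\|^2\le\|p^k-s\|^2\le\|x^k-s\|^2-\|x^k-p^k\|^2\qquad\forall\,s\in S. \tag{3.4}$$

If the algorithm stops, it stops at a solution. From now on we suppose that it does not stop.

**Theorem 3.1** *Under Assumptions (A1)–(A3), the sequence $\{x^k\}$ converges to a point $x^*\in S$.*

*Proof* By (3.4), $\{x^k\}$ is bounded and $\|x^k-p^k\|\to0$. It suffices to show that $\liminf_k\|F(x^k)\|=0$. Some cluster point $x^*$ then lies in $S$, and (3.4) with $s=x^*$ forces $x^k\to x^*$.

Suppose the contrary. Then $\|F(x^k)\|$ and $\mu_k$ are bounded and bounded away from zero. By (2.1) and (3.1),

$$(1-\kappa_0)\mu_k\|u^k\|\le\|F(x^k)\|\le(\|G_k\|+2\mu_k)\|u^k\|,$$

so the same is true of $\|u^k\|$ and $q_k$. Since $F$ is uniformly continuous on bounded sets, (3.3) yields a $\bar t\in(0,1]$, independent of $k$, such that (3.2) holds for all $t\in(0,\bar t\,]$. Hence $t_k\ge\beta\bar t$. As $\{F(y^k)\}$ is bounded,

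$$\|x^k-p^k\|=\frac{t_k\langle F(y^k),u^k\rangle}{\|F(y^k)\|}\ge\frac{\beta\bar t\lambda q_k}{\|F(y^k)\|}$$

stays away from zero, a contradiction. □

## 4 Convergence rate

Let $x^*$ be the limit given by Theorem 3.1, and write

$$d_k=\operatorname{dist}(x^k,S)>0,\qquad R_k(z)=F(z)-F(x^k)-G_k(z-x^k).$$

**Assumption:**

(A4) There are $\delta,c_1,c_2>0$ such that, for all large $k$ and all $z\in R^n$ with $\|z-x^*\|\le\delta$,

$$c_1\operatorname{dist}(z,S)\le\|F(z)\|, \tag{4.1}$$

$$\|R_k(z)\|\le c_2\|z-x^k\|^2. \tag{4.2}$$

*Remark 4.1* In [6], (4.2) is replaced by the stronger condition $\|F(z)-F(z')-G_k(z-z')\|\le c_2\|z-z'\|^2$ for all $z,z'$ near $x^*$. Taken literally, that condition gives $z\mapsto F(z)-G_kz$ zero derivative, so it makes $F$ affine near $x^*$. We make no use of this and assume only the case $z'=x^k$. That case holds whenever $F'$ is Lipschitz continuous near $x^*$ and $G_k=F'(x^k)$, which is the application intended in [6].

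Below, $O(\cdot)$ refers to $k\to\infty$, with constants independent of $k$. In the proofs we take $k$ large and omit it from the notation, and $s$ denotes a point of the closed set $S$ nearest to $x=x^k$. Since $\|s-x^*\|\le2\|x-x^*\|$, (A4) applies at both $x$ and $s$. The definitions of $\mu$ and $\sigma$, together with (4.1), give

$$\mu\to0,\qquad\sigma=O(\mu),\qquad d=O(\mu^2). \tag{4.3}$$

**Lemma 4.1** *Under Assumptions (A1)–(A4), we have $\|u^k\|=O(d_k)$ and*

$$F(\bar x^k)=\mu_k(u^k+w^k)\quad\text{with}\quad\|w^k\|=O(\mu_k)\|u^k\|. \tag{4.4}$$

*Proof* Substituting (3.1) into the definition of $R$, we obtain for every $z$

$$F(z)+\mu(z-x)=(G+\mu I)(z-\bar x)+r+R(z). \tag{4.5}$$

Take $z=s$. As $F(s)=0$, (2.1) gives $\|s-\bar x\|\le d+\sigma\|u\|+c_2d^2/\mu$. Since $\|u\|\le d+\|s-\bar x\|$, it follows that

$$(1-\kappa_0)\|u\|\le(2+c_2d/\mu)\,d .$$

By (4.3), $\|u\|=O(d)=O(\mu^2)$. In particular $\bar x^k\to x^*$, so (A4) applies at $\bar x$.

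Now take $z=\bar x$. Then (4.5) reads $F(\bar x)=\mu(u+w)$ with $w=(r+R(\bar x))/\mu$, and

$$\|w\|\le(\sigma+c_2\|u\|/\mu)\|u\|=O(\mu)\|u\|. \qquad\square$$

We can now prove the main theorem.

**Theorem 4.1** *Under Assumptions (A1)–(A4), the sequence $\{\operatorname{dist}(x^k,S)\}$ converges to $0$ Q-superlinearly. More precisely, $t_k=1$ for all large $k$, and*

$$d_{k+1}=O(d_k^{3/2}),\qquad\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{3/2}).$$

*Proof* By (4.4), $\langle F(\bar x),u\rangle\ge(1-O(\mu))\mu\|u\|^2\ge\lambda q$ for large $k$. Hence $t_k=1$, and $H$ is the hyperplane through $\bar x$ with normal $u+w$. The points $x$ and $\bar x-w$ differ by exactly this normal, so they have the same projection onto $H$. Therefore

$$\|p-\bar x\|=\|P_H[\bar x-w]-P_H[\bar x]\|\le\|w\|.$$

Using the first inequality of (3.4), then (4.1) at $\bar x$, and then Lemma 4.1, we get

$$d_{k+1}\le\operatorname{dist}(p,S)\le\|w\|+\operatorname{dist}(\bar x,S)\le\|w\|+\frac{\mu}{c_1}\|u+w\|=O(\mu_kd_k).$$

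Since $\mu_k\to0$, the convergence is Q-superlinear.

For the order, note that $F(x)=G(x-s)-R(s)$. Thus $\|F(x)\|=O(d)$ by (A3) and (4.2), so $\mu_k=O(d_k^{1/2})$ and $d_{k+1}=O(d_k^{3/2})$. Finally, (3.4) implies $\|x^*-s\|\le\|x^k-s\|=d_k$. Hence $d_k\le\|x^k-x^*\|\le2d_k$, which transfers the estimate to the iterates. □

*Remark 4.2* The exponent 3/2 for $d_k$ already appears in the proof in [6], and the passage from $d_k$ to $\|x^k-x^*\|$ is a standard property of Fejér monotone sequences [1]. Our proofs of Theorems 3.1 and 4.1 use the definition of $x^{k+1}$ only through (3.4) and the inclusion $x^{k+1}\in C$. By nonexpansiveness, both theorems remain true if the last projection in Step 3 is replaced by $x^{k+1}=P_C[p^k]$, as in [7], with the other steps unchanged.

## 5 An example

We compute the exact order in the one-dimensional case of [6, Example 5.1].

*Example 5.1* Let $F(x)=e^x-1$, $C=[0,\infty)$ and $x^0>0$. Take $G_k=e^{x^k}$ and $r^k=0$. Here $S=\{0\}$ and $H_k=\{y^k\}$, so $x^{k+1}=y^k$. Since $F(y^k)\ne0$, the algorithm never stops. The iterates are bounded by (3.4), so (A1)–(A3) hold, and (A4) holds with $\delta=1$, $c_1=1/e$ and $c_2=e/2$. For large $k$ we have $t_k=1$, and hence

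$$x^{k+1}=x^k-\frac{e^{x^k}-1}{e^{x^k}+\mu_k}=\frac{\mu_kx^k+O((x^k)^2)}{e^{x^k}+\mu_k}.$$

As $\mu_k/(x^k)^{1/2}\to\gamma_1$, we conclude that $x^{k+1}/(x^k)^{3/2}\to\gamma_1>0$. Thus the exponent in Theorem 4.1 cannot be increased.
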